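# Optimal Quantile-Regret without Independent or Bounded Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

When a bandit has far more arms than can be tried, a natural benchmark is the top ρ-quantile of the mean reward of a random arm. For i.i.d. rewards in $[0,1]$ and unknown ρ, Roy Chaudhuri and Kalyanakrishnan (2018) bounded the regret against this benchmark by $o((\frac1\rho\log\frac1\rho)^{2.89}+T^{0.674})$. Later improvements also rely on independent, light-tailed rewards.

We drop both assumptions and determine what dropping them costs. A greedy any-time algorithm has regret $O(\sqrt T/\rho)$ on the original problem, for all ρ at once. If the sampling distribution has no atoms, the same bound holds for arbitrary *stationary* rewards in $[0,1]$, with no mixing condition. For non-negative rewards with only a finite mean, we bound the regret by an explicit functional of the reward law of the top arms. There is one functional for i.i.d. rewards and another for stationary rewards. Each gives the optimal trade-off, up to universal constants, *for every law separately*. Under a moment bound and polynomial mixing, the same algorithm attains the optimal exponent, which has three regimes.

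## 1 INTRODUCTION

In a multi-armed bandit, a learner repeatedly pulls an arm and collects a random reward. When arms outnumber pulls, the best arm may never be tried. Roy Chaudhuri and Kalyanakrishnan (2018) therefore proposed competing with the top ρ fraction of the arms under a given sampling distribution. Their main result (Theorem 3.3) is that an algorithm called QRM2, which knows neither ρ nor the horizon $T$, has quantile-regret $o((\frac1\rho\log\frac1\rho)^{2.89}+T^{0.674})$. The best later bound known to us for unknown ρ is $O((T^\beta+T^{1-\beta}/\rho)\log^{5/2}T)$, for a chosen $\beta\in[1/2,1]$ (Zhu and Nowak, 2020).

These results assume nothing about how the means are distributed, but they assume a good deal about the rewards. A worker's performance comes in streaks, and the revenue from an advertisement may be dominated by rare large sales. Confidence bounds built for independent, light-tailed rewards then fail. We show that quantile-regret can still be minimised optimally, with no knowledge of the dependence or of the tails.

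**Problem Definition.** An *instance* consists of a set of arms $\mathcal A$, a sampling distribution $P_{\mathcal A}$, and a reward sequence $X_{a,1},X_{a,2},\dots\ge0$ for each arm $a$. The $n$-th pull of $a$ returns $X_{a,n}$. Each sequence is stationary, with finite mean $\mu_a$. It is generated when the arm is first drawn, independently of everything else. The instance is *i.i.d.* if every sequence is i.i.d., and *atomless* if $P_{\mathcal A}$ has no atoms. Arms are reached only by drawing from $P_{\mathcal A}$, and a draw reveals only which earlier draw, if any, it repeats.

For $\rho\in(0,1]$, let
$$\mu_\rho=\sup\{y:P_{\mathcal A}(\mu_a\ge y)\ge\rho\},\qquad \mathcal{TOP}_\rho=\{a:\mu_a\ge\mu_\rho\}.$$
We call the members of $\mathcal{TOP}_\rho$ *top arms*. They have mass at least ρ. If $X_t$ is the reward at time $t$, the ρ-regret is
$$R_T(\rho)=T\mu_\rho-\mathbb E\sum_{t=1}^TX_t .$$
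On i.i.d. instances this is the original definition, with $\mu_\rho$ taken to be the largest $(1-\rho)$-quantile. We assume $\mu_\rho>0$, since otherwise $R_T(\rho)\le0$.

The *relative noise* of a top arm is $\xi_{a,n}=X_{a,n}/\mu_a-1$. Let ξ denote $\xi_{a,1}$ for an arm drawn from $P_{\mathcal A}$ conditioned on $\mathcal{TOP}_\rho$. Then $\xi\ge-1$ and $\mathbb E\xi=0$. Our results involve two functionals of its law:
$$I(\lambda)=\mathbb E\min\Big\{|\xi|,\frac{\xi^2}{\lambda}\Big\},\qquad D(\lambda)=\int_0^\infty\min\Big\{\Pr\{\xi>y\},\frac1\lambda\Big\}dy .$$
Both tend to $0$ as $\lambda\to\infty$, by dominated convergence. For $\Psi\in\{I,D\}$, the definitions give
$$\Psi(\lambda')\le\max\{1,\lambda/\lambda'\}\,\Psi(\lambda).\tag{1}$$

**Contributions.** All our upper bounds concern one algorithm. Its only input is the number $K_t$ of draws to be made by time $t$.

1. In Section 3.1, we bound the regret for rewards in $[0,1]$ by $3K_T+\sum_{t\le T}1/(\rho K_t)$, on every instance that is i.i.d. or atomless. Atoms matter under dependence: against the $m$-th best of $N\ge2m$ stationary arms, the minimax regret is $\Theta(\min\{T,\sqrt{NT/m}+T/m\})$.

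2. Section 3.2 contains our main result. With $K$ draws, the regret is
$$O\big(\mu_\rho\,[K+T\,\Psi(\rho K)+Te^{-\rho K/6}]\big),$$
where $\Psi=I$ on i.i.d. instances and $\Psi=D$ on atomless stationary ones. We prove a matching lower bound for every reward law, valid even for algorithms that know that law.

3. In Section 3.3, we find the optimal exponent under a $p$-th moment bound and a mixing rate $k^{-r}$. Mixing does not help when $r\le p/(p-1)$. It restores the exponent of bounded rewards when $p>2$ and $r\ge p/(p-2)$.

4. In Section 3.4, we obtain sub-linear regret against the essential supremum of the means, with no reservoir condition.

## 2 RELATED WORK

Four lines of research bear on our results. We know of no earlier quantile-regret bound for dependent or heavy-tailed rewards.

**1. Bandits with many good arms.** Building on Hadiji (2019), Zhu and Nowak (2020) proved the bound quoted above. They also showed that low regret at large ρ forces high regret at small ρ. De Heide et al. (2021) gave gap-dependent results. For $m\le N/2$ optimal arms among $N$, with $m$ known, Ji et al. (2026a, 2026b) established the rate $\Theta(\sqrt{NT/m})$. They left a constant-factor result for unknown $m$ open. All this work assumes independent, bounded or sub-Gaussian noise. Our lower bounds use the familiar comparison between an easy instance and one with hidden better arms, but adapt it to an arbitrary reward law and to dependence.

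**2. Greedy algorithms.** Bayati et al. (2020) and Jedor et al. (2021) analyse greedy play on a random subset of arms, through the event that a good arm's running average never falls below a threshold. Bayati et al. control this event with Lundberg's inequality. We use both ideas. Inflating a sample mean by a term of order $1/n$ is also an existing device (Cowan and Katehakis, 2020).

**3. Heavy tails.** Bubeck et al. (2013) treat finitely many i.i.d. arms with a known moment bound. Huang et al. (2022) and Genalti and Metelli (2026) study adaptation to unknown moments. These papers allow rewards of either sign and constrain the tails of every arm. We require non-negative rewards, and our bounds depend on the top arms alone.

**4. Dependent rewards.** Known guarantees for Markovian or mixing arms degrade as mixing slows (Tekin and Liu, 2012; Audiffren and Ralaivola, 2014; Zadorozhnyi et al., 2019). Our bounds in Sections 3.1 and 3.2 do not, because they replace concentration by the maximal ergodic theorem. The resulting inequality is related to ballot theorems for stationary sequences (Kallenberg, 1999).

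## 3 MINIMISING QUANTILE-REGRET

Our algorithm is greedy, except that each draw of an arm earns it a few pulls that are left out of the denominator of its average. This *credit* is a random positive integer χ with
$$\Pr\{\chi\ge b\}=\frac1{b\ln^2(eb)},\qquad b=1,2,\dots$$
Comparison with an integral gives $\mathbb E\chi\le2$. Large credits are needed only in Section 3.3. Elsewhere $\chi\equiv1$ would do.

> **Algorithm 1** CREDIT-GREEDY
>
> **Require:** integers $1\le K_1\le K_2\le\cdots$
>
> Every arm starts with credit $c_a=0$, pull count $n_a=0$ and total reward $S_a=0$.
>
> **for** $t=1,2,\dots$ **do**
> 1. Draw from $P_{\mathcal A}$ until $K_t$ draws have been made in all. The $j$-th draw adds an independent credit $\chi_j$ to the arm drawn.
> 2. Among the arms drawn, pull one with the largest index $S_a/(n_a-c_a)$. The index is $+\infty$ if $n_a\le c_a$.
>
> **end for**

Write $S_{a,n}=X_{a,1}+\dots+X_{a,n}$. The index of an arm with credit $c$ is never below its *floor*
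$$F_a(c)=\inf_{n>c}\frac{S_{a,n}}{n-c},$$
which is non-decreasing in $c$. Let $L_t$ be the smaller of $\mu_\rho$ and the largest floor among the arms drawn by time $t$, evaluated at their current credits. Then $L_t$ is non-negative and non-decreasing. Define the *shortfall*
$$\ell_t=1-\frac{\mathbb EL_t}{\mu_\rho}=\int_0^1\Pr\{L_t<(1-x)\mu_\rho\}\,dx .$$

**Lemma 3.1.** *On every run of* CREDIT-GREEDY,
$$\sum_{t\le T}X_t\ge\sum_{t\le T}L_t-\mu_\rho\sum_{j\le K_T}(1+\chi_j).$$
*Consequently $R_T(\rho)\le\mu_\rho\big(3K_T+\sum_{t\le T}\ell_t\big)$.*

*Proof.* Suppose arm $a$ is pulled $n\ge1$ times up to $T$, last at time $u$, when its credit is $c$. Its index is then the largest, and so is at least $L_u$. Hence $S_{a,n-1}\ge(n-1-c)L_u$, which also holds trivially if $n-1\le c$. Rewards are non-negative, so $S_{a,n}\ge nL_u-(1+c)\mu_\rho$. By monotonicity, $nL_u$ is at least the sum of $L_t$ over the times at which $a$ is pulled. Sum over arms, and then take expectations. □

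It remains to bound the shortfall. Fix $\theta\in(0,\mu_\rho)$, and let $H_a$ be the event that $S_{a,n}\ge n\theta$ for all $n\ge1$. On this event every floor of $a$ is at least θ. Let $\pi_a=\Pr\{H_a\}$, and let π be the average of $\pi_a$ over top arms.

The maximal ergodic theorem (see Garsia, 1965) states that a stationary integrable sequence $(Y_n)$ satisfies $\mathbb E[Y_1;\ \sup_n(Y_1+\dots+Y_n)>0]\ge0$. For $Y_n=\theta-X_{a,n}$, the event in question is the complement of $H_a$. Therefore
$$\mathbb E[X_{a,1}-\theta;\ H_a]\ge\mu_a-\theta.\tag{2}$$

Set $w=0$ if the instance is i.i.d. Otherwise let $w$ be the largest mass that $P_{\mathcal A}$ puts on a single top arm, so that $w=0$ on atomless instances too. Define
$$\lambda_t=\frac{\rho K_t}{1+wK_t}.$$

**Lemma 3.2.** $\Pr\{L_t<\theta\}\le e^{-\lambda_t\pi}$.

*Proof.* Write $K=K_t$. Condition on the reward sequences of the top arms that are atoms, and denote their masses by $w_a$. Draws that are not atoms are almost surely distinct. So the draws are conditionally independent trials, each yielding a top arm on which $H_a$ occurs with probability
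$$\sigma=\int_{\mathcal{TOP}_\rho\setminus\text{atoms}}\pi_a\,dP_{\mathcal A}+\sum_{\text{top atoms}}w_a\mathbf 1_{H_a}.$$
Thus $\Pr\{L_t<\theta\}\le\mathbb Ee^{-K\sigma}$. Since $1-e^{-z}\ge z/(1+z)$,
$$\mathbb E\,e^{-Kw_a\mathbf 1_{H_a}}=1-\pi_a(1-e^{-Kw_a})\le\exp\Big(-\frac{Kw_a\pi_a}{1+wK}\Big).$$
The claim follows by multiplying over atoms and using $\int_{\mathcal{TOP}_\rho}\pi_a\,dP_{\mathcal A}\ge\rho\pi$.

We must still justify taking $w=0$ on i.i.d. instances. There $S_{a,n}-n\theta$ is a random walk with steps at least $-\theta$. If $F_a(c)<\theta$, the walk falls below $-c\theta$, so it reaches a new strict minimum more than $c$ times. By the strong Markov property, this has probability at most $(1-\pi_a)^c$. An arm's credit is at least the number of times it has been drawn. Given the draws, each draw of a top arm $a$ therefore contributes a factor $1-\pi_a$ to the bound. Averaging gives $(1-\rho\pi)^K\le e^{-\rho K\pi}$. □

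### 3.1 With a known quantile fraction

We begin with bounded rewards.

**Lemma 3.3.** *If rewards lie in $[0,1]$, then for all ρ and $T$,* CREDIT-GREEDY *satisfies*
$$R_T(\rho)\le3K_T+\sum_{t\le T}\frac1{\rho K_t}+\frac{wT}{\rho}.$$
*In particular, $K_t=\lceil\sqrt{t/\rho}\,\rceil$ gives $R_T(\rho)\le5\sqrt{T/\rho}+3+wT/\rho$.*

*Proof.* Since $X_{a,1}-\theta\le1$, (2) gives $\pi\ge\mu_\rho-\theta$. By Lemma 3.2,
$$\mu_\rho\ell_t\le\int_0^\infty e^{-\lambda_tz}dz=\frac1{\rho K_t}+\frac w\rho .$$
Now apply Lemma 3.1. □

We next show that the term $wT/\rho$ cannot be removed. Lower bounds need extra care under dependence, because an algorithm that times its pulls can earn more than an arm's mean.

An *$(s,\eta)$-chain arm* has a hidden state in $\{0,1\}$, initially Bernoulli$(s)$. After each pull, with probability $\eta>0$, the state is redrawn from Bernoulli$(s)$. Each reward is drawn afresh from a law determined by the current state. The resulting sequence is stationary and ergodic.

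**Lemma 3.4.** *Let $\mathcal I_1$ be an instance in which some arms are $(s,\eta)$-chain arms, and let $\mathcal I_0$ be the same instance with their states frozen at $0$. For any algorithm, let $U$ be the number of pulls of these arms up to time $T$, and $M$ the number of them that are pulled. Let $Z_t$ be the state at such a pull. Then, with subscripts indicating the instance,*
$$\mathbb E_1U\le\mathbb E_0U+T\,(s\,\mathbb E_0M+s\eta\,\mathbb E_0U),\tag{3}$$
$$\mathbb E_1\sum_{\text{chain pulls }t}(Z_t-s)\le\frac s\eta\,\mathbb E_1M.\tag{4}$$

*Proof.* Couple the two runs so that they agree until a chain arm is pulled in state $1$. For this to happen, along the run on $\mathcal I_0$, one of the $M$ initial states must be $1$, or one of the $U$ pulls must be followed by a redraw giving $1$. These events have probabilities $s$ and $s\eta$ respectively, independently of that run. A union bound proves (3).

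For (4), let $Z_t'$ be the arm's state after pull $t$. Given the past and $Z_t$, the mean of $Z_t-Z'_t$ is $\eta(Z_t-s)$. Over the pulls of one arm, $\sum(Z_t-Z_t')$ telescopes to at most the initial state. That state has mean $s$ and is independent of whether the arm is ever pulled. □

**Theorem 3.5.** [Finitely many stationary arms] *Let $P_{\mathcal A}$ be uniform on $N$ arms, and let $\rho=m/N$ for an integer $1\le m\le N/2$. The minimax ρ-regret over stationary rewards in $[0,1]$ is $\Theta(\min\{T,\sqrt{NT/m}+T/m\})$.*

*Proof.* The upper bound is Lemma 3.3 with $w\le1/N$.

On $k\ge2$ Bernoulli arms, the minimax regret is $\Omega(\min\{T,\sqrt{kT}\})$ (Auer et al., 2002). Splitting the arms into $k=\lfloor N/m\rfloor$ blocks, each of at least $m$ identical arms, gives the lower bound $\Omega(\min\{T,\sqrt{NT/m}\})$. This suffices if $T<8m$.

For $T\ge8m$, put $s=1/(8m)$, $\eta=8m/T$ and $\delta=s/4$. In $\mathcal I_0$, $m$ arms always pay $1/2+\delta$ and the rest always pay $1/2$. In $\mathcal I_1$, $m$ of the latter become chain arms paying $(1+Z_t)/2$, so $\mu_\rho=1/2+2\delta$.

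If the regret on $\mathcal I_0$ exceeds $\delta T/8=T/(256m)$, we are done. Otherwise $\mathbb E_0U\le T/8$, and (3) gives $\mathbb E_1U\le3T/8$. On $\mathcal I_1$, every pull outside the chain arms loses at least δ. By (4), the chain pulls together gain at most $sm/(2\eta)=\delta T/4$ over $\mu_\rho$ in expectation. The regret on $\mathcal I_1$ is thus at least $5\delta T/8-\delta T/4>T/(256m)$. □

In particular, conventional regret ($m=1$) is linear in the worst case for stationary arms, whereas quantile-regret becomes small once many arms are good enough.

### 3.2 With an unknown quantile fraction

Lemma 3.3 holds for all ρ simultaneously. When $w=0$, the schedule $K_t=\lceil t^\beta\rceil$ with $\beta\in(0,1)$ gives
$$R_T(\rho)\le3T^\beta+3+\frac{T^{1-\beta}}{(1-\beta)\rho}.\tag{5}$$
Our main theorem removes boundedness and adapts to the law of the top arms.

**Theorem 3.6.** [Upper bound] *For every instance, every ρ and every $T$,* CREDIT-GREEDY *satisfies*
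$$R_T(\rho)\le\mu_\rho\Big(3K_T+\sum_{t\le T}\big(28\,\Psi(\lambda_t)+e^{-\lambda_t/6}\big)\Big)$$
*with $\Psi=D$. On i.i.d. instances, the bound also holds with $\Psi=I$.*

*Proof.* By Lemma 3.1, it suffices to show that $\ell_t\le28\Psi(\lambda)+e^{-\lambda/6}$, where $\lambda=\lambda_t$. Let $\theta=(1-x)\mu_\rho$ with $0<x<1$. We read $x/0$ as $\infty$.

*Stationary rewards.* For a top arm, divide (2) by $\mu_a$ and rearrange:
$$\mathbb E[\xi_{a,1};H_a]\ge(1-\theta/\mu_a)(1-\pi_a)\ge x(1-\pi_a).$$
Average over top arms. The integral of ξ over an event of probability π is at most $\int_0^\infty\min\{\Pr\{\xi>y\},\pi\}\,dy$. Hence
$$x(1-\pi)\le\max\{1,\lambda\pi\}\,D(\lambda).$$
If $x>2D(\lambda)$, then either $\pi\ge1/2$ or $\lambda\pi\ge x/(2D(\lambda))$. Lemma 3.2 now gives
$$\Pr\{L_t<\theta\}\le e^{-\lambda/2}+e^{-x/(2D(\lambda))}.$$
Integrating over $x$ yields $\ell_t\le4D(\lambda)+e^{-\lambda/2}$.

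*I.i.d. rewards.* Let $x\le1/2$. For a top arm we have $\theta\le(1-x)\mu_a$, so
$$F_a(c)<\theta\quad\Longrightarrow\quad\sum_{j\le n}(\xi_{a,j}+x)<-c/2\ \text{ for some }n.\tag{6}$$

Suppose $x\ge2I(\lambda)$, and put $\gamma=\min\{1,x/(2\lambda I(\lambda))\}$. By (1), $I(1/\gamma)\le x/2$. Let $I_a$ denote the functional $I$ computed for the single arm $a$. By Markov's inequality, the top arms with $I_a(1/\gamma)\le x$ have mass at least $\rho/2$.

Consider such an arm. Since $e^{-z}\le1-z+\min\{|z|,z^2\}$ for $z\ge-1$,
$$\mathbb E\,e^{-\gamma(\xi_{a,1}+x)}\le e^{-\gamma x}\big(1+\gamma I_a(1/\gamma)\big)\le1 .$$
So $\exp(-\gamma\sum_{j\le n}(\xi_{a,j}+x))$ is a non-negative supermartingale. Its maximal inequality and (6) give $\Pr\{F_a(c)<\theta\}\le e^{-\gamma c/2}$.

Each draw adds at least $1$ to a credit, and different arms are independent. Using $1-e^{-\gamma/2}\ge\gamma/3$, we obtain
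$$\Pr\{L_t<\theta\}\le\Big(1-\frac\rho2(1-e^{-\gamma/2})\Big)^{K_t}\le e^{-\lambda\gamma/6}\le e^{-\lambda/6}+e^{-x/(12I(\lambda))}.$$
The integrand defining $\ell_t$ is non-increasing in $x$, so $\ell_t$ is at most twice its integral over $[0,1/2]$. Therefore $\ell_t\le2\big(2I(\lambda)+12I(\lambda)+\frac12e^{-\lambda/6}\big)$. □

For $w=0$ and $K_t=\lceil t^\beta\rceil$, inequality (1) turns the theorem into
$$R_T(\rho)=O\Big(\mu_\rho\big[T^\beta+T\,\Psi(\rho T^\beta)+\rho^{-1/\beta}\big]\Big),$$
with a constant depending only on β.

More draws help at small ρ and hurt on easy instances, so optimality must be stated as a trade-off. Call an atomless i.i.d. instance *plain* if a third of its arms always pay some constant $\theta>0$ and all other arms have smaller means. An algorithm has *price at most $K$* at horizon $T$ if $R_T(1/3)\le\theta K$ on every plain instance. By Theorem 3.6, CREDIT-GREEDY with $K_t\equiv K\ge18\ln T$ has price at most $4K$.

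**Theorem 3.7.** [Lower bound for every law] *Let $Q$ be a law on $[0,\infty)$ with finite mean $\mu>0$, and let $I$ and $D$ be the functionals of its relative noise. Let $\rho\le1/12$. Consider an algorithm with price at most $K$ at horizon $T$, which may know $Q$, ρ and $T$. Put $\lambda=\rho K$. Each of the following holds on some atomless instance whose top arms all have marginal law $Q$.*

*(a) The instance is i.i.d., and $R_T(\rho)\ge\frac12\mu Te^{-8\lambda}$.*

*(b) The instance is i.i.d., and $R_T(\rho)\ge\mu T\,I(\lambda)/192$, provided $\lambda\ge1$.*

*(c) The instance is stationary, and $R_T(\rho)\ge\mu T\,D(\lambda)/192$, provided $\lambda\ge1$.*

*Proof.* In each part we choose $\epsilon\in(0,1]$ and a law $Q_0$ with mean $(1-\epsilon)\mu$. (If $Q$ is a point mass, then $I=D=0$ and only (a) needs proof.) The plain instance $\mathcal I_0$ has three kinds of arm, each of mass $1/3$:

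- *constant* arms, which pay $\theta=(1-\epsilon/2)\mu$;
- *zero* arms, which pay $0$;
- *decoys*, which are i.i.d. with law $Q_0$.

Mark each decoy independently with probability $3\rho$. Marks have no effect in $\mathcal I_0$. In $\mathcal I_1$, marked arms instead have marginal law $Q$. They are then exactly the top arms, and $\mu_\rho=\mu$.

Let $U_{\rm zero}$, $U_{\rm dec}$ and $U$ count the pulls of zero arms, decoys and marked arms. Let $M$ be the number of distinct marked arms pulled. The price condition reads
$$\theta\,\mathbb E_0U_{\rm zero}+\tfrac12\mu\epsilon\,\mathbb E_0U_{\rm dec}\le\theta K.$$
Since marks do not affect the run on $\mathcal I_0$, it follows that
$$\mathbb E_0U_{\rm zero}\le K,\qquad\mathbb E_0U=3\rho\,\mathbb E_0U_{\rm dec}\le\min\{T/4,\ 6\lambda/\epsilon\}.\tag{7}$$
In either instance, an arm pulled for the first time is marked with probability ρ, and is a zero arm with probability $1/3$. Hence
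$$\mathbb E_iM\le3\rho\,\mathbb E_iU_{\rm zero},\qquad i=0,1.\tag{8}$$

*(a)* Take $\epsilon=1$, so that decoys pay $0$, and let marked arms be i.i.d. The probability that no marked arm is pulled is the same in both instances. It is at least $\mathbb E_0(1-3\rho)^{U_{\rm dec}}\ge(1-3\rho)^{2K}\ge e^{-8\lambda}$, by Jensen's inequality. On that event, every arm pulled has mean at most $\mu/2$. No arm has mean above μ, so the claim follows.

*(b)* Let marked arms be i.i.d., and put $\psi=\min\{\xi/\lambda,1\}\in[-1,1]$. Since $\xi\ge-1\ge-\lambda$, we have $\mathbb E[\xi\psi]=I(\lambda)$ and $\mathbb E\psi^2\le I(\lambda)/\lambda$. Define
$$\frac{dQ_0}{dQ}=1-\frac{\psi-\mathbb E\psi}{48}.$$
Then $\epsilon=I(\lambda)/48$, which is less than $1$ because $I(\lambda)\le\mathbb E|\xi|\le2$. Bounding the KL divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}(Q_0\|Q)\le\frac{\mathbb E\psi^2}{48^2}\le\frac{\epsilon}{48\lambda}.$$
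By the chain rule and (7), the divergence between the two joint laws of kinds, marks and history is $\mathbb E_0U\cdot\mathrm{KL}(Q_0\|Q)\le1/8$. Pinsker's inequality gives $\mathbb E_1U\le\mathbb E_0U+T/4\le T/2$. Every unmarked pull loses at least $\mu\epsilon/2$ in expectation, so $R_T(\rho)\ge\mu\epsilon T/4$ on $\mathcal I_1$.

*(c)* We first prove a more general statement, which we reuse in Section 3.3. Suppose $Q=sQ_1+(1-s)Q_0$. Let marked arms be $(s,\eta)$-chain arms with reward law $Q_z$ in state $z$. We claim that
$$\epsilon\le\eta\le1\ \text{ and }\ \frac{\lambda s\eta}{\epsilon}\le\frac1{48}\quad\Longrightarrow\quad R_T(\rho)\ge\frac{\mu\epsilon T}4\ \text{ on }\mathcal I_1.\tag{9}$$

By (7) and (8), $s\,\mathbb E_0M+s\eta\,\mathbb E_0U\le3\lambda s+6\lambda s\eta/\epsilon\le1/4$. So (3) gives $\mathbb E_1U\le T/2$.

The mean reward in state $z$ is $\mu+(\mu\epsilon/s)(z-s)$. By (4) and (8), the expected total gain of marked pulls over μ is at most
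$$\frac{\mu\epsilon}{\eta}\,\mathbb E_1M\le\frac\mu4\,\mathbb E_1U_{\rm zero}.$$
Charge this gain to the pulls of zero arms, each of which still loses $3\mu/4\ge\mu\epsilon/2$. Then $R_T(\rho)\ge\frac12\mu\epsilon\,\mathbb E_1[T-U]$, which proves (9).

Now take $s=1/(48\lambda)$. Let $Q_1$ be the normalised top $s$ fraction of $Q$, splitting an atom if necessary, and let $Q_0$ be the normalised remainder. Let $q$ be the non-increasing quantile function of ξ, and put $\phi(u)=\int_0^uq$. Then $\epsilon=\phi(s)/(1-s)$.

The function φ is concave and vanishes at $0$ and $1$. So it is non-negative, and $\phi(u)/(1-u)$ is non-decreasing. Using (1) in the last step,
$$\epsilon\ge\max_{u\le s}\phi(u)=\int_0^s\max\{q,0\}=D(1/s)\ge D(\lambda)/48.$$
Apply (9) with $\eta=\epsilon$. □

To compare the two theorems, take any rival algorithm with price at most an integer $K$, and run CREDIT-GREEDY with $K_t\equiv48K$. Consider the i.i.d. instances, or the atomless stationary instances, whose top arms have law $Q$. On either class, the worst-case regret of CREDIT-GREEDY is at most $144\mu K$ plus a universal constant times that of the rival. (If $\rho K<1$, part (a) already makes the rival's regret linear.) This holds for all $Q$ and all $\rho\le1/12$ at once.

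If $Q$ is supported on $[0,1]$, so are all rewards in the proof. Parts (a) and (b) therefore give law-by-law optimality within the original setting as well.

### 3.3 With moment and mixing conditions

We now consider dependence between the two extremes. The strong mixing coefficient $\alpha_a(k)$ of an arm is the supremum of $|\Pr\{E\cap E'\}-\Pr\{E\}\Pr\{E'\}|$. The supremum is over all $n$, events $E$ determined by $(X_{a,j})_{j\le n}$, and events $E'$ determined by $(X_{a,j})_{j\ge n+k}$.

Fix $p>1$, $r\in[0,\infty]$ and $B\ge1$. Let $\mathcal M_\rho(p,r)$ be the class of atomless instances whose top arms all satisfy
$$\mathbb E|\xi_{a,1}|^p\le B,\qquad\alpha_a(k)\le Bk^{-r}\quad(k\ge1).$$
For $r=0$ the second condition is void, and for $r=\infty$ we take it to mean that the instance is i.i.d. Define
$$g=\min\Big\{p,\ 1+\frac pr\Big\},\qquad\kappa=\min\Big\{1,\ \frac{p-1}g\Big\}.$$
In this section, $C$ denotes constants depending only on $p$, $r$ and $B$.

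**Theorem 3.8.** [Optimal exponent]

*(i) On $\mathcal M_\rho(p,r)$,* CREDIT-GREEDY *satisfies*
$$R_T(\rho)\le\mu_\rho\Big(3K_T+C\sum_{t\le T}(\rho K_t)^{-\kappa}\ln^5(e+\rho K_t)\Big).$$
*The logarithm can be omitted if $r\le p/(p-1)$ or $r=\infty$.*

*(ii) Let $\rho\le1/12$ and $\rho K\ge1$. Every algorithm with price at most $K$ has $R_T(\rho)\ge\mu_\rho T(\rho K)^{-\kappa}/C$ on some instance in $\mathcal M_\rho(p,r)$.*

*Proof.* *(i)* Put $\lambda=\rho K_t$. As $\ell_t\le1$, we may assume that λ exceeds a large constant. Hölder's inequality gives $D(\lambda)\le C\lambda^{-(1-1/p)}$. With $p'=\min\{p,2\}$, we also have $I(\lambda)\le\lambda^{1-p'}\mathbb E|\xi|^{p'}$. The shortfall bounds in the proof of Theorem 3.6 thus cover $r\le p/(p-1)$ and $r=\infty$.

In the remaining case, $1<r<\infty$ and $g=1+p/r$. We combine the second-moment argument of Kingman (1962) for queues with a telescoping of covariances in the manner of Rio (1995).

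Fix a top arm and $x\in(0,1/2]$. Let $h=(2B/x)^{1/(p-1)}\ge1$, and define
$$Y_j=-\min\{\xi_{a,j},h\}-x,\qquad W=\sup_{n\ge0}\sum_{j\le n}Y_j .$$
Truncation changes the mean by at most $Bh^{1-p}=x/2$, so $\mathbb EY_j\le-x/2$. Implication (6) does not use independence. It shows that $F_a(c)<(1-x)\mu_\rho$ implies $W>c/2$.

To bound $\mathbb EW$, fix $n$, set $V_{n+1}=0$, and let $V_j=\max\{0,Y_j+V_{j+1}\}$ for $j\le n$. Thus $V_j$ is the largest initial partial sum of $Y_j,\dots,Y_n$, counting the empty sum. By stationarity,
$$\mathbb EV_2^2\le\mathbb EV_1^2\le\mathbb E(Y_1+V_2)^2.$$
Expanding the square and telescoping $V_2$ gives
$$x\,\mathbb EV_2\le\mathbb EY_1^2+2\sum_{j=2}^n\mathrm{Cov}(Y_1,\,V_j-V_{j+1}).$$
The difference $V_j-V_{j+1}$ depends only on $Y_j,\dots,Y_n$, and its absolute value is at most $|Y_j|$.

We use the covariance inequality of Rio (1993). If square-integrable variables $Y,Y'$ generate σ-fields with strong mixing coefficient at most α, then $|\mathrm{Cov}(Y,Y')|\le4\int_0^\alpha q_Yq_{Y'}$. Here $q_Y$ is the non-increasing quantile function of $|Y|$.

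In our case, $q_{Y_1}(u)\le C\min\{u^{-1/p},h\}$. Moreover, at most $(B/u)^{1/r}$ values of $k$ have $\alpha_a(k)>u$. Letting $n\to\infty$ and splitting the integral at $u=h^{-p}$, we get
$$x\,\mathbb EW\le C\int_0^1u^{-1/r}\min\{u^{-2/p},h^2\}\,du\le C\,h^{\max\{0,\,1+g-p\}}\ln(eh).$$
Substituting for $h$ gives $\mathbb EW\le Cx^{-1/\kappa}\ln(2/x)$.

Let $b=\lfloor\lambda/\ln^3(e\lambda)\rfloor$. The probability that no draw yields a top arm together with a credit of at least $b$ is at most $\exp(-\lambda/(b\ln^2(eb)))\le1/\lambda$. If there is such a draw, apply Markov's inequality to $W$ for the first one, whose choice is independent of the rewards. This gives
$$\Pr\{L_t<(1-x)\mu_\rho\}\le\frac1\lambda+\frac{Cx^{-1/\kappa}\ln(2/x)}b.$$
Use this bound for $b^{-\kappa}\le x\le1/2$, and the trivial bound for smaller $x$. Doubling the integral as before, we find
$$\ell_t\le\frac1\lambda+Cb^{-\kappa}\ln^2(eb)\le C\lambda^{-\kappa}\ln^5(e\lambda).$$
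Lemma 3.1 completes this part.

*(ii)* Put $\lambda=\rho K$. Theorem 3.7(b), with $Q$ uniform on $\{0,2\}$, gives the lower bound $T/(192\lambda)$. It remains to obtain the exponent $(p-1)/g$. For a small constant $c_0\le1/2$, set
$$h=(48\lambda)^{1/g},\qquad\eta=h^{1-g},\qquad s=c_0h^{-p},\qquad\epsilon=sh .$$
Let the top arms be $(s,\eta)$-chain arms paying $1+h(z-s)$ in state $z$, so that $\mu=1$. We have $\epsilon\le\eta\le1$ and $\lambda s\eta/\epsilon=1/48$. Hence (9) gives $R_T(\rho)\ge\frac14c_0T(48\lambda)^{-(p-1)/g}$.

Finally we check membership of the class. First, $\mathbb E|\xi|^p\le2sh^p\le1$. Second, by the Markov property, $\alpha_a(k)$ is at most the covariance of two states $k$ steps apart, which is $s(1-s)(1-\eta)^k$. For $0<r<\infty$ we have $s\le c_0\eta^r$. So $\alpha_a(k)\le c_0\eta^re^{-\eta k}\le k^{-r}$ if $c_0$ is small enough. For $r=0$ there is nothing to check, and for $r=\infty$ we have $\eta=1$, which makes the rewards i.i.d. □

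Plain instances belong to $\mathcal M_\rho(p,r)$, so an algorithm's worst-case value of $R_T(\rho)/\mu_\rho$ on this class also bounds its price. Balancing $K$ against $T(\rho K)^{-\kappa}$ then settles the case of known $\rho\in[1/T,1/12]$. Up to the logarithms in part (i), the minimax value of $R_T(\rho)/\mu_\rho$ has order
$$T^{1/(1+\kappa)}\rho^{-\kappa/(1+\kappa)}.\tag{10}$$

### 3.4 Consequences for conventional regret

Let $\mu^\circ$ be the essential supremum of $\mu_a$ under $P_{\mathcal A}$. Under the reservoir assumption of Wang et al. (2008), $\mu^\circ$ is the optimal mean, and QRM2 has sub-linear regret against it. Herschkorn et al. (1996) attain $\mu^\circ$ in the long run for i.i.d. Bernoulli arms without that assumption. The next result extends both.

**Proposition 3.9.** *Suppose $K_t\to\infty$ and $K_t=o(t)$. On every i.i.d. or atomless instance,* CREDIT-GREEDY *satisfies $\liminf_T\frac1T\sum_{t\le T}X_t\ge\mu^\circ$ almost surely. If $\mu^\circ<\infty$, its expected regret against $\mu^\circ$ is at most $o(T)$.*

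*Proof.* Fix ρ. The proof of Theorem 3.6 gives $\ell_t\to0$. Since $L_t$ is monotone, $L_t\to\mu_\rho$ almost surely. By the strong law, $\sum_{j\le K_T}(1+\chi_j)=o(T)$ almost surely. Lemma 3.1 now shows that the lower limit is at least $\mu_\rho$. Let $\rho\to0$ along a sequence. The second claim follows from Fatou's lemma. □

## 4 COMPARISONS AND EXAMPLES

### 4.1 Comparison with earlier bounds

On i.i.d. instances with rewards in $[0,1]$, bound (5) with $\beta=2/3$ is $O(\rho^{-2}+T^{2/3})$. This improves both exponents in the guarantee for QRM2, and holds for every $T$. With $\beta=1/2$, it is $O(\sqrt T/\rho)$. For general β, it removes the factor $\log^{5/2}T$ from the bound of Zhu and Nowak (2020). For known ρ, Lemma 3.3 matches the rate of Ji et al. (2026b). On atomless instances, all these bounds of ours remain valid under arbitrary stationary dependence.

### 4.2 Comparison of independent and dependent rewards

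Table 1 evaluates the two functionals for some standard laws.

**Table 1:** Order of the optimal relative loss per pull, for large $\lambda=\rho K$.

| Law of the top arms | I.i.d.: $I(\lambda)$ | Stationary: $D(\lambda)$ |
|---|---|---|
| Bernoulli$(\mu)$, $0<\mu<1$ | $(1-\mu)/(\mu\lambda)$ | $(1-\mu)/(\mu\lambda)$ |
| Exponential | $1/\lambda$ | $(\ln\lambda)/\lambda$ |
| Pareto, index $\nu>2$ | $1/\lambda$ | $\lambda^{-(1-1/\nu)}$ |
| Pareto, index $1<\nu<2$ | $\lambda^{-(\nu-1)}$ | $\lambda^{-(1-1/\nu)}$ |

By monotone convergence, $\lambda I(\lambda)\to\mathbb E\xi^2$ and $\lambda D(\lambda)\to\operatorname{ess\,sup}\xi$. So the rate $1/\lambda$ is available under independence exactly when the relative noise has finite variance. Under stationarity alone, it is available exactly when the relative noise is bounded. For instance, with a second-moment bound, dependence raises the minimax rate (10) from $\sqrt{T/\rho}$ to $T^{2/3}\rho^{-1/3}$.

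## 5 CONCLUSION

Optimal quantile-regret requires neither independent nor bounded rewards. One greedy rule attains the best possible trade-off for every reward law of the top arms, both on i.i.d. instances and on atomless stationary ones. It also attains the optimal exponent for every moment order and polynomial mixing rate, without being told either.

Three questions remain. We do not know whether any logarithmic factor is necessary in Theorem 3.8. Rewards that are unbounded below, which Lemma 3.1 excludes, would need some control of the tails of arms outside the top quantile. Finally, our arms evolve only when pulled, and the corresponding trade-offs for restless arms are not addressed here.
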